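\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{mainthm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}

\newcommand{\GF}{\mathrm{GF}(2)}
\newcommand{\cl}[2]{\langle #1\rangle_{#2}}
\newcommand{\test}[1]{\mathsf{T}_{#1}}
\newcommand{\PVD}{\textit{PVD}}

\begin{document}
\title{A Polynomial-Time Safe Test for Hidden Extended Horn\\
and Affinely Renamable Clause Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can one verify efficiently that a decision procedure applies to a clause set,
without finding the hidden structure that makes it apply?
We give a polynomial-time test that accepts every propositional clause set
renamable to \emph{extended Horn}, and accepts only sets on which unit
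resolution is complete under arbitrary unit assumptions.
The test rests on renamings that may depend on the set of unassigned variables.
It accepts every set for which this dependence can be chosen affine over~$\GF$.
For clauses of bounded length, every fixed degree has such a test.
For clauses of unbounded length, degree three has none unless
$\mathrm{P}=\mathrm{NP}$.
In first-order logic, we show that the sets renamable to \PVD\ lie in a
decidable class recognizable in polynomial time iff $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

Many decision procedures for clause logic are guaranteed to work only on a
particular class of inputs. Brandl, Ferm\"uller and Salzer~\cite{BFS} asked how
hard it is to check this precondition when the class is defined up to a renaming
of signs. Lewis' reduction to 2-satisfiability~\cite{Lewis} handles Horn sets.
They adapted it to the first-order class \textit{OCC1N}, and proved that
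renamability to \PVD\ is NP-complete.

The purpose of such a check can be served without deciding membership. It is
enough to accept all members of the class, and to accept nothing on which the
procedure may fail. We study this requirement for unit resolution.
A propositional clause set $F$ is \emph{unit-refutation complete}~\cite{delVal}
if unit resolution refutes every unsatisfiable set $F\cup U$ in which $U$
consists of unit clauses. Thus every question whether $F$ entails a clause can
be answered by unit resolution. By a \emph{safe test} for a class of
propositional clause sets we mean a polynomial-time algorithm that accepts every
member of the class and accepts only unit-refutation complete sets.

The unit-refutation complete sets are exactly the SLUR sets of Schlipf,
Annexstein, Franco and Swaminathan~\cite{SAFS,GK}, and recognizing them is
coNP-complete~\cite{CKV}. Among the subclasses that motivated SLUR, the sets
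renamable to Horn and the balanced sets~\cite{CC} can be recognized in
polynomial time~\cite{Lewis,CCKV}. The remaining case is that of the
\emph{extended Horn} sets of Chandru and Hooker~\cite{CH} and their renamings,
the \emph{hidden} extended Horn sets. Their definition involves an unknown tree,
and no polynomial recognition algorithm is known. There are such algorithms when
the tree is given~\cite{CH}, and for the `simple' subclasses~\cite{SW,BH}.
The SLUR algorithm needs no tree, but its success on one set $F\cup U$ gives no
guarantee for the next~$U$. To our knowledge, no safe test for the extended Horn
sets was known. We obtain one by widening the notion of renaming.

\begin{example}
The set $\{\{a,b,c\},\{\neg a,\neg b,\neg c\}\}$ is not renamable to Horn.
Suppose that unit resolution has stopped and left a set $S$ of variables
unassigned. Rename every second variable of $S$, in alphabetical order. Then each
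clause with at least two literals over $S$ has a negative one among them, which
is all that the usual completeness proof for Horn sets requires.
Write $s_x=1$ for $x\in S$ and $s_x=0$ otherwise. Whether $a$, $b$, $c$ get
renamed is given by the expressions $0$, $s_a$, $s_a+s_b$ modulo~$2$.
\end{example}

We call such a rule an \emph{adaptive renaming}. Its \emph{degree} is the degree
of the polynomials over $\GF$ that describe it (definition~\ref{def:adaptive}).
Degree zero is ordinary renamability to Horn.

\begin{mainthm}\leavevmode
\begin{enumerate}
\item[(a)] There is a safe test for the clause sets that have an adaptive
renaming of degree at most one. These include all hidden extended Horn sets.
\item[(b)] For all fixed $d$ and $w$, there is a safe test for the clause sets
that have at most $w$ literals per clause and an adaptive renaming of degree at
most~$d$.
\item[(c)] Unless $\mathrm{P}=\mathrm{NP}$, there is no safe test for the class
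of all clause sets that have an adaptive renaming of degree at most three.
\end{enumerate}
\end{mainthm}

Part (a) places a polynomially recognizable class between hidden extended Horn
and SLUR. The tests do not decide membership in the classes named in the theorem,
and the exponents of their running times are large. We leave open the case of
degree two with clauses of unbounded length.

Our method treats unit propagation as a program with input $S$ and computes
polynomial invariants of this program. Computing invariants by linear algebra is
an idea of Karr~\cite{Karr}, extended to bounded degree by M\"uller-Olm and
Seidl~\cite{MS}. We combine invariants by the bounded-degree polynomial calculus
of Clegg, Edmonds and Impagliazzo~\cite{CEI}.

Section~\ref{sec:basic} collects notation. Section~\ref{sec:test} describes the
test and proves~(b). Sections~\ref{sec:ext} and~\ref{sec:affine} prove~(a), and
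section~\ref{sec:cubic} proves~(c). In section~\ref{sec:pvd} we show that
enlarging the class does not remove the hardness of renamability to \PVD.
Section~\ref{sec:extract} explains what can be computed from an accepted set.

\section{Basic Notions}\label{sec:basic}

Outside section~\ref{sec:pvd}, a clause is a finite set of propositional literals
without a complementary pair. The dual of a literal $\ell$ is $\bar\ell$.
Throughout, $F$ is a finite clause set, $X$ is its set of variables, and $n=|X|$.
A \emph{renaming} is a set $\rho\subseteq X$; applying it changes the sign of
every literal whose variable is in~$\rho$. As in~\cite{BFS}, we identify $\rho$
with the interpretation making exactly its members true. A literal is then true
in $\rho$ iff it is negative after renaming.

Given $S\subseteq X$, a literal is \emph{present} if its variable is in $S$, and
\emph{absent} otherwise. The set $F_S$ is obtained from $F$ by deleting all
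absent literals and then discarding all clauses with fewer than two literals.

\begin{lemma}\label{lem:urc}
If $F_S$ is satisfiable for every $S\subseteq X$, then $F$ is unit-refutation
complete.
\end{lemma}

\begin{proof}
Suppose that unit resolution does not refute $F\cup U$. The derivable units
define a partial interpretation satisfying~$U$. Let $S$ be the set of variables
of $F$ that it leaves unassigned. Every clause of $F$ not yet satisfied has at
least two literals over~$S$. Hence a model of $F_S$ completes the partial
interpretation to a model of $F\cup U$.
\end{proof}

\emph{Polynomials} have coefficients in $\GF$ and indeterminates $s_x$ for
$x\in X$, subject to $s_x^2=s_x$. For a literal $\ell$ with variable $x$ we write
$s_\ell=s_x$. A polynomial is evaluated at $S$ by putting $s_x=1$ iff $x\in S$.
Every function from subsets of $X$ to $\GF$ is given by a unique multilinear
polynomial, and degrees refer to this form. A polynomial is \emph{affine} if its
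degree is at most one. The polynomials of degree at most $D$ form a vector space
$\mathcal R_D$ of dimension at most $(n+1)^D$.

For $G\subseteq\mathcal R_D$, let $\cl{G}{D}$ be the least subspace of
$\mathcal R_D$ that includes $G$ and is closed under the following rule: from $f$
with $\deg f<D$, derive $s_xf$ for any $x\in X$. We use four standard facts about
this closure (cf.~\cite{CEI}).
\begin{enumerate}
\item[(C1)] Every member of $\cl{G}{D}$ vanishes at the common zeros of~$G$.
\item[(C2)] If $f\in\cl{G}{D}$ and $\deg f+\deg h\le D$, then $hf\in\cl{G}{D}$.
\item[(C3)] If $f\in\cl{G}{E}$, $\deg h\le D-E$, and $hg\in\cl{H}{D}$ for all
$g\in G$, then $hf\in\cl{H}{D}$.
\item[(C4)] For fixed $D$, a basis of $\cl{G}{D}$ is computable in time
polynomial in $n$ and~$|G|$.
\end{enumerate}
(C1) is immediate. For (C2), multiply by each monomial of $h$ one indeterminate
at a time. For (C3), the $f\in\mathcal R_E$ with $hf\in\cl{H}{D}$ form a subspace
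that includes $G$ and is closed under the rule for degree~$E$. For (C4),
intersect the current space with $\mathcal R_{D-1}$, apply the rule to a basis of
the intersection, and repeat until the dimension stops growing.

\section{Testing for Adaptive Renamability}\label{sec:test}

\begin{definition}\label{def:adaptive}
An \emph{adaptive renaming} for $F$ assigns to every $S\subseteq X$ a renaming
$\rho(S)$ that is a model of~$F_S$. For a literal $\ell$, let $z_\ell$ be the
polynomial with $z_\ell(S)=1$ iff $\ell$ is true in~$\rho(S)$. The \emph{degree}
of $\rho$ is the largest degree of a~$z_\ell$.
\end{definition}

Thus $z_{\bar\ell}=1+z_\ell$, and whenever two literals of a clause $C$ are
present, $s_\ell z_\ell=1$ for some $\ell\in C$. A constant $\rho$ qualifies iff
it makes at least one of any two literals of a clause true. This is Lewis'
condition for renaming to Horn.

The test tries to prove that there is no $S$ for which both values of some
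variable are refuted by propagation in~$F_S$.

\begin{example}
Let $F$ consist of $\{a,b,c\}$, $\{\neg a,\neg b,\neg c\}$, $\{\neg a,b\}$ and
$\{\neg c,a\}$. Propagating $a$ in $F_S$ gives a contradiction only for
$S=\{a,b\}$. Propagating $\neg a$ does so only for $S=\{a,c\}$. The polynomial
$s_c$ vanishes in the first case and $1+s_c$ in the second. Their sum is~$1$,
which proves that the two contradictions never occur for the same~$S$.
\end{example}

In general, fix $S$ and a present literal~$k$. The literals that are \emph{dead}
for $(k,S)$ form the least set obeying three rules.
\begin{enumerate}
\item[(D1)] Every absent literal is dead.
\item[(D2)] The literal $\bar k$ is dead.
\item[(D3)] If $m,m'$ are distinct literals of a clause $C\in F$, $m'$ is present,
and all literals of $C\setminus\{m\}$ are dead, then $\bar m$ is dead.
\end{enumerate}
We say that $k$ \emph{fails in} $S$ if both $x$ and $\neg x$ are dead for some
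$x\in S$.

\begin{lemma}\label{lem:fail}
Suppose that there are no $S$ and $x\in S$ such that both $x$ and $\neg x$ fail
in~$S$. Then every $F_S$ is satisfiable.
\end{lemma}

\begin{proof}
This is the look-ahead argument behind~\cite{SAFS}. We use induction on $|S|$;
the set $F_\emptyset$ is empty. For $S\ne\emptyset$ choose a present literal $k$
that does not fail. Making the present dead literals false defines a partial
interpretation~$\alpha$. The set $S'$ of variables of $S$ left unassigned is a
proper subset of~$S$.

Let $C\in F$ have at least two present literals, none of them true in~$\alpha$.
Its literals with variables outside $S'$ are all dead. If at most one of its
literals were over $S'$, we could choose a present $m\in C$ such that all other
literals of $C$ are dead. Then (D3) would make $m$ true in $\alpha$, a
contradiction. So $C$ contributes a clause to $F_{S'}$. Hence $\alpha$, together
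with a model of $F_{S'}$ on the variables of $S'$, satisfies~$F_S$.
\end{proof}

For $D\ge1$, the test $\test D$ maintains a subspace
$J(k,\ell)\subseteq\mathcal R_D$ for each pair of literals $k,\ell$.
\begin{enumerate}
\item Put $J(k,\bar k)=\{0\}$, and $J(k,\ell)=\cl{s_\ell}{D}$ for $\ell\ne\bar k$.
\item For every literal $k$, every $C\in F$ and all distinct $m,m'\in C$, replace
$J(k,\bar m)$ by its intersection with
\[
 \Bigl\langle\{1+s_{m'}\}\cup\bigcup_{\ell\in C\setminus\{m\}}J(k,\ell)
 \Bigr\rangle_D .
\]
Repeat this step until no space changes.
\item For every literal $k$ compute
\[
 N(k)=\bigcap_{x\in X}\bigl\langle\{1+s_x\}\cup J(k,x)\cup J(k,\neg x)
 \bigr\rangle_D .
\]
Accept iff $1\in N(x)+N(\neg x)$ for every $x\in X$.
\end{enumerate}

\begin{proposition}\label{prop:sound}
For fixed $D$, the test $\test D$ runs in polynomial time. If it accepts $F$, then
every $F_S$ is satisfiable, and $F$ is unit-refutation complete.
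\end{proposition}

\begin{proof}
We store each space by a basis. There are $4n^2$ spaces $J(k,\ell)$, and each can
shrink at most $(n+1)^D$ times. Together with (C4) this bounds the running time.

At termination, all of $J(k,\ell)$ vanishes at $S$ whenever $\ell$ is dead for
$(k,S)$. This follows by induction on the rules: step~1 covers (D1) and (D2), and
step~2 with (C1) covers (D3). Consequently $N(k)$ vanishes at $S$ whenever $k$
fails in~$S$. If $1\in N(x)+N(\neg x)$, then $x$ and $\neg x$ cannot fail in the
same~$S$. Now apply lemmas~\ref{lem:fail} and~\ref{lem:urc}.
\end{proof}

To show that a set is accepted, we exhibit polynomials that survive step~2. They
express that if $k$ is true in $\rho(S)$, then no present dead literal is true
in~$\rho(S)$. The test keeps them without knowing~$\rho$.

\begin{lemma}\label{lem:accept}
Let $F$ have an adaptive renaming of degree at most $d$, and let $D\ge2d+1$.
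Then $\test D$ accepts $F$, provided that
\begin{equation}\label{eq:step}
 z_ks_mz_{\bar m}\in
 \bigl\langle\{1+s_{m'}\}\cup\{z_ks_\ell z_\ell:\ell\in C\setminus\{m\}\}
 \bigr\rangle_D
\end{equation}
for all literals $k$, all $C\in F$ and all distinct $m,m'\in C$.
Condition~\eqref{eq:step} holds if
\begin{equation}\label{eq:local}
 s_ms_{m'}\in\cl{s_\ell z_\ell:\ell\in C}{E}
\end{equation}
for some $E$ with $\max(2,d+1)\le E\le D-2d$.
\end{lemma}

\begin{proof}
Initially $z_ks_\ell z_\ell\in J(k,\ell)$ for all $k,\ell$: this polynomial is
zero for $\ell=\bar k$, and (C2) applies otherwise. By~\eqref{eq:step}, each
replacement in step~2 preserves these memberships. For every $x$ we have
\[
 z_k=z_ks_xz_x+z_ks_xz_{\neg x}+z_k(1+s_x),
\]
so $z_k\in N(k)$. Since $z_x+z_{\neg x}=1$, the test accepts.

Now assume~\eqref{eq:local}. Let $K$ be the space in~\eqref{eq:step} and put
$h=z_kz_{\bar m}$. For $\ell\in C\setminus\{m\}$ we have $hs_\ell z_\ell\in K$ by
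(C2), since $3d+1\le D$. Also $hs_mz_m=0$. So (C3) gives $hs_ms_{m'}\in K$.
Since $2d+2\le D$, we also have $hs_m(1+s_{m'})\in K$. The sum of these two
polynomials is $hs_m$, as required.
\end{proof}

\begin{proposition}\label{prop:width}
If $F$ has at most $w$ literals per clause, where $w\ge1$, and an adaptive
renaming of degree at most $d$, then $\test{(w+2)(d+1)}$ accepts~$F$.
\end{proposition}

\begin{proof}
For distinct $m,m'\in C$, definition~\ref{def:adaptive} gives the identity
\[
 s_ms_{m'}\prod_{\ell\in C}(1+s_\ell z_\ell)=0 .
\]
Expanding the product and using (C2) yields~\eqref{eq:local} with $E=w(d+1)+2$.
\end{proof}

Propositions~\ref{prop:sound} and~\ref{prop:width} prove part~(b) of the theorem.

\begin{example}
Degree two gives more than degree one, even for short clauses. Take the
all-positive and the all-negative clause on each of $\{e,a\}$, $\{e,b\}$,
$\{e,c\}$ and $\{e,a,b,c\}$. An adaptive renaming is given by
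\[
 z_e=1,\quad z_a=0,\quad z_b=(1+s_e)s_a,\quad z_c=(1+s_e)(s_a+s_b).
\]
In an affine one, the binary clauses would force
$z_x=1+z_e+\beta_x(1+s_e)+\gamma_x(1+s_x)$ for $x\in\{a,b,c\}$, with constants
$\beta_x,\gamma_x$. Two of the $\beta_x$ coincide, say $\beta_a=\beta_b$. Then
$z_a=z_b$ at $S=\{a,b\}$, which violates one of the two long clauses.
\end{example}

\section{Testing for Renamability to Extended Horn}\label{sec:ext}

\begin{definition}[Chandru and Hooker~\cite{CH}]
A clause set is \emph{extended Horn} if its variables can be identified with the
arcs of a rooted tree, directed away from the root, so that every clause has the
following form. Its positive literals form a possibly empty directed path~$P$.
Its negative literals form a union of arc-disjoint directed paths. All of these
start at the root, with at most one exception; the exception starts where $P$
starts, or anywhere if $P$ is empty. A set is \emph{hidden extended Horn} if some
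renaming makes it extended Horn.
\end{definition}

Horn sets are obtained when all arcs start at the root. The argument below does
not use that the paths are arc-disjoint.

\begin{proposition}\label{prop:ext}
Every hidden extended Horn set has an adaptive renaming of degree at most one,
and is accepted by~$\test3$.
\end{proposition}

\begin{proof}
Fix a suitable renaming and tree. View each literal as an arc, pointing away from
the root if it is positive after renaming, and towards the root otherwise.
A clause is then a union of directed paths ending at the root, its \emph{root
paths}, and one further directed path, its \emph{chain}. The chain is the
reversed exceptional path followed by~$P$.

For a vertex $u$, let $\pi_u$ be the sum of the $s_x$ along the tree path from the
root to~$u$. If a literal $\ell$ leads from $u$ to $v$, then $\pi_u+\pi_v=s_\ell$.
For each variable $x$ put $z_x=\pi_u$, where $u$ is the tail of the literal $x$,
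and put $z_{\neg x}=1+z_x$. For every literal $\ell$ from $u$ to $v$, of either
sign, we get
\begin{equation}\label{eq:arc}
 s_\ell z_\ell=s_\ell\pi_u=\pi_u(1+\pi_v).
\end{equation}

Consider a clause with at least two present literals. If a root path contains a
present literal, then the one nearest to the root is true by~\eqref{eq:arc}.
Otherwise all present literals lie on the chain, where they are alternately true
and false. So the $z_\ell$ define an adaptive renaming. For a single $S$, this is
the rounding of the point $(\frac12,\dots,\frac12)$ that underlies~\cite{CH}. What
matters here is that it depends affinely on~$S$.

We verify~\eqref{eq:step} with $D=3$. Write $z=z_k$, and let $K$ be the space
in~\eqref{eq:step}. Call a vertex $u$ \emph{low} if $z\pi_u\in K$, and \emph{high}
if $z(1+\pi_u)\in K$. The root is low. If a literal of $C\setminus\{m\}$ leads
from $u$ to $v$, then $g=z\pi_u(1+\pi_v)$ lies in $K$, and
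\[
 z\pi_u=g+\pi_u\cdot z\pi_v,\qquad
 z(1+\pi_v)=g+(1+\pi_v)\cdot z(1+\pi_u).
\]
By (C2), $u$ is low if $v$ is low, and $v$ is high if $u$ is high.

Let $m$ lead from $a$ to $b$, and $m'$ from $a'$ to~$b'$. Then $a'$ is low and
$b'$ is high, because
\[
 z\pi_{a'}=zs_{m'}z_{m'}+z\pi_{a'}(1+s_{m'}),\qquad
 z(1+\pi_{b'})=z\pi_{a'}+z(1+s_{m'}).
\]
By~\eqref{eq:arc} we must show $z\pi_b(1+\pi_a)\in K$. This follows from (C2) if
$b$ is low, if $a$ is high, or if $z\in K$.
If $m$ lies on a root path, then $b$ is low. If $m'$ lies on a root path that
avoids $m$, then the root is high, that is, $z\in K$. In the remaining case both
literals lie on the chain. Then $b$ is low if $m$ precedes $m'$, and $a$ is high
if $m'$ precedes~$m$.
\end{proof}

Hence $\test3$ is a safe test for the hidden extended Horn sets, whatever the
length of their clauses.

\section{Testing for Affine Renamability}\label{sec:affine}

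We now dispense with the tree. The task is to derive~\eqref{eq:local} in a degree
that does not depend on the length of~$C$. We first treat triangular systems of
equations. We then show that an affine renaming becomes triangular on any one
clause once the values of at most four linear forms are fixed.

\begin{lemma}\label{lem:triangular}
Let $s_1,\dots,s_w$ be distinct indeterminates, and let $f_i$ be affine in
$s_1,\dots,s_{i-1}$. Let $p$ be a polynomial in $s_1,\dots,s_w$ of degree at most
$e$, where $e\ge1$. If $p$ vanishes at the common zeros of the $s_if_i$, then
$p\in\cl{s_1f_1,\dots,s_wf_w}{e+1}$.
\end{lemma}

\begin{proof}
We use induction on~$w$. For $w=0$ we have $p=0$. Otherwise write
$p=p_0+s_wp_1$, where $p_0$ and $p_1$ do not contain $s_w$ and $\deg p_1<e$.
A common zero of the first $w-1$ polynomials extends to a zero of $s_wf_w$ both by
$s_w=0$ and by $s_w=1+f_w$. So $p_0$ and $(1+f_w)p_1$ vanish at all such zeros.
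Both have degree at most $e$, and by induction they lie in the closure. Now apply
(C2) to
\[
 p=p_0+s_w\cdot(1+f_w)p_1+p_1\cdot s_wf_w.\qedhere
\]
\end{proof}

For a square matrix $A$ over $\GF$ with index set $I$, let $A[V,W]$ be the
submatrix with rows $V$ and columns $W$, and let $A[V]=A[V,V]$. The \emph{digraph}
of $A$ has an arc from $i$ to $j\ne i$ iff $A_{ij}=1$. We need a well-known
observation:
\begin{quote}
$(*)$\quad If all principal submatrices of $A$ are nonsingular, then its digraph
is acyclic.
\end{quote}
Indeed, all diagonal entries are~$1$. A shortest directed cycle has no further
arcs among its vertices. Every row of its principal submatrix therefore contains
exactly two ones, and this submatrix is singular.

\begin{lemma}\label{lem:matrix}
Let $y_i=\sum_{j\in I}A_{ij}s_j$ for $i\in I$. Suppose that every solution in
$\GF^I$ of the equations $s_iy_i=0$ $(i\in I)$ has at most one nonzero entry.
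Then there are a linear order on $I$ and an initial segment $R$ with $|R|\le3$
such that every $y_i$ is a linear combination of the $y_r$ with $r\in R$ and the
$s_j$ with $j\le i$.
\end{lemma}

\begin{proof}
A kernel vector of a principal submatrix, padded with zeros, is a solution.
Hence every principal submatrix without a zero column is nonsingular.

As long as the current matrix has a zero column, delete it together with the row
of the same index. Let $T$ be the set of indices that remain. Place the deleted
indices after $T$, in reverse order of deletion. For a deleted $i$, the form $y_i$
then contains only $s_j$ with $j\le i$. For $i\in T$, it contains only $s_j$ with
$j\in T$. It remains to choose $R\subseteq T$ and to order~$T$.

Let $O=\{i\in T:A_{ii}=0\}$. We claim that there is a set $R\subseteq T$ of at
most three rows such that every column in $O$ has a one in some row of~$R$.
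If $O$ is empty, take $R=\emptyset$. Otherwise note that any two elements of $O$
are joined by an arc, since else the sum of their unit vectors would be a
solution. Choose $o\in O$ and let
\[
 Z=\{j\in O\setminus\{o\}:A_{oj}=0\}.
\]
Then $A_{jo}=1$ for all $j\in Z$. Suppose that a principal submatrix of
$A[Z]+\mathrm{Id}$ has a kernel vector $v\ne0$. Pad it with zeros and add the unit
vector of $o$, obtaining~$v'$. We have $(Av')_o=0$, and
$(Av')_j=v_j+A_{jo}=0$ whenever $v_j=1$. So $v'$ is a solution with at least two
nonzero entries, which is impossible.

By $(*)$, the digraph is acyclic on~$Z$. It is also acyclic on $Z\cup\{o\}$, where
no arc leaves~$o$. Since any two vertices of this set are joined, one of them,
$o'$, has an arc to all the others. As $A[T]$ has no zero column, there is a
$p\in T$ with $A_{po'}=1$. The set $R=\{o,o',p\}$ proves the claim: row $p$ covers
column $o'$, row $o'$ covers the rest of $Z\cup\{o\}$, and row $o$ covers the rest
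of~$O$.

It follows that $A[V]$ has no zero column, and hence is nonsingular, whenever
$R\subseteq V\subseteq T$. Put $Q=T\setminus R$ and form the Schur complement
\[
 B=A[Q]+A[Q,R]\,A[R]^{-1}A[R,Q].
\]
For $W\subseteq Q$ we have $\det B[W]=\det A[R\cup W]/\det A[R]=1$. By $(*)$ we can
order $Q$ so that $B$ is lower triangular. Place $R$ before~$Q$. The assertion
follows from the vector identity
$y_Q=Bs_Q+A[Q,R]\,A[R]^{-1}y_R$.
\end{proof}

\begin{lemma}\label{lem:nine}
Under the hypothesis of lemma~\ref{lem:matrix}, we have
$s_ms_{m'}\in\cl{s_iy_i:i\in I}{9}$ for all distinct $m,m'\in I$.
\end{lemma}

\begin{proof}
Take the order and the set $R$ from lemma~\ref{lem:matrix}. For $c\in\GF^R$ let
$h_c=\prod_{r\in R}(1+y_r+c_r)$. This polynomial has degree at most three, and
equals $1$ exactly where $y_r=c_r$ for all $r\in R$. In the linear combination
expressing $y_i$, replace each $y_r$ by $c_r$, and $s_i$ by~$1$. The result $f_i$
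is affine in the $s_j$ with $j<i$, and
\[
 h_cs_if_i=h_cs_iy_i .
\]
A common zero of the $s_if_i$ with $h_c=1$ is therefore a common zero of the
$s_iy_i$, and so a zero of $s_ms_{m'}$. Thus $h_cs_ms_{m'}$ vanishes at all common
zeros of the $s_if_i$. Its degree is at most five, so
lemma~\ref{lem:triangular} puts it in $\cl{s_if_i:i\in I}{6}$.
Applying (C3) with the multiplier $h_c=h_c^2$ gives
$h_cs_ms_{m'}\in\cl{s_iy_i:i\in I}{9}$. Finally, $\sum_ch_c=1$.
\end{proof}

\begin{proposition}\label{prop:affine}
Every clause set with an adaptive renaming of degree at most one is accepted
by~$\test{12}$.
\end{proposition}

\begin{proof}
By lemma~\ref{lem:accept} it suffices to prove~\eqref{eq:local} with $E=10$.
Fix a clause $C$ and use its literals as indices. Substituting $s_i=1$ in $z_i$
does not change $s_iz_i$. So
\[
 s_iz_i=s_i\Bigl(q_i+\sum_{j\in C\setminus\{i\}}A_{ij}s_j\Bigr)\qquad(i\in C),
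\]
where the $A_{ij}$ are constants and $q_i$ is affine in the indeterminates of the
variables outside~$C$.

Suppose that $q_i$ and $q_j$ have different nonzero linear parts. Over $\GF$ these
are linearly independent. We can therefore choose $S$ so that $q_i=A_{ij}$,
$q_j=A_{ji}$, and $i,j$ are the only present literals of~$C$. Both are then false,
contrary to definition~\ref{def:adaptive}. Hence there is a linear form $r$ in the
outside indeterminates, possibly zero, such that every $q_i$ is one of
$0$, $1$, $r$, $1+r$.

Let $c$ be a value taken by $r$, and put $h=1+r+c$. Define $A_{ii}$ as the value
of $q_i$ where $r=c$, and put $y_i=\sum_{j\in C}A_{ij}s_j$. Then
$hs_iy_i=hs_iz_i$. Every pattern of present literals in $C$ is compatible with
$r=c$, so definition~\ref{def:adaptive} gives the hypothesis of
lemma~\ref{lem:matrix}. By lemma~\ref{lem:nine} and (C3),
\[
 (1+r+c)\,s_ms_{m'}\in\cl{s_iz_i:i\in C}{10}.
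\]
Summing over the values $c$ taken by $r$ yields~\eqref{eq:local}.
\end{proof}

Propositions~\ref{prop:sound}, \ref{prop:ext} and~\ref{prop:affine} prove
part~(a) of the theorem.

\section{Testing for Cubic Renamability}\label{sec:cubic}

The bound on clause length in part~(b) cannot be dropped in general. The idea is
to combine a cycle of implications with two long clauses saying that its
variables are not all equal. We arrange that the cycle can be closed only if a
given formula is satisfiable. Otherwise it has a gap for every $S$, and a cubic
renaming can exploit this gap.

\begin{proposition}\label{prop:cubic}
From a propositional CNF $\varphi$ one can compute in polynomial time a clause set
$F$ with the following properties. If $\varphi$ is satisfiable, then $F$ is not
unit-refutation complete. If $\varphi$ is unsatisfiable, then $F$ has an adaptive
renaming of degree at most three.
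\end{proposition}

\begin{proof}
We may assume that $\varphi$ has at least two clauses, none of them empty.
Let $a,b$ range over the occurrences of literals in~$\varphi$. A \emph{link} is
either a clause of $\varphi$ or a \emph{conflict}, that is, a pair of occurrences
of complementary literals. Number the links $1,\dots,M$. Introduce variables
$g_i,t_i$ for each link, with $g_{M+1}=g_1$. Introduce variables $u_a,v_a$ for each
occurrence, and put $W_a=\{u_a,\neg v_a\}$. Take the following clauses.
\begin{enumerate}
\item[(F1)] $\{g_1,t_1,\dots,g_M,t_M\}$ and $\{\neg g_1,\dots,\neg g_M\}$.
\item[(F2)] $\{\neg g_i,t_i\}$ for every link~$i$.
\item[(F3)] If link $i$ is a clause and $a$ is an occurrence in it:
\[
 \{\neg t_i,u_a\}\cup\bigcup_b W_b,\qquad
 \{\neg u_a,v_a\},\qquad\{\neg v_a,g_{i+1}\},
\]
where $b$ ranges over the other occurrences in that clause.
\item[(F4)] If link $i$ is a conflict and $a$ is one of its two members:
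$\{\neg t_i,g_{i+1}\}\cup W_a$.
\end{enumerate}
To obtain $F$, add to each of these clauses $C$ a new positive literal~$e_C$.

\emph{Let $\varphi$ be satisfiable.} Fix a model and choose one true occurrence in
each clause. For each occurrence $a$ not chosen, put into $U$ the units $\neg u_a$
and $v_a$, and the units $e_C$ for its three clauses~(F3). For all other clauses
put $\neg e_C$ into~$U$. Every clause of $F$ contains either a literal from $U$ or
two literals whose variables do not occur in~$U$. So unit resolution derives
neither a new unit nor the empty clause.

However, $F\cup U$ implies $t_i\to g_{i+1}$ for every link. For a clause this
follows from (F3) for the chosen occurrence. For a conflict it follows from (F4)
for a member that was not chosen. By (F2), all $g_i$ and $t_i$ are then
equivalent, contradicting~(F1). Hence $F$ is not unit-refutation complete.

\emph{Let $\varphi$ be unsatisfiable.} If link $i$ is a clause, let
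$\alpha_i=\sum_as_{u_a}$, summed over its occurrences. If it is a conflict
$\{a,b\}$, let $\alpha_i=1+s_{u_a}s_{u_b}$. At every $S$ some $\alpha_i$ vanishes.
Otherwise the occurrences $a$ with $u_a\in S$ would meet every clause and include
no conflict, and would thus satisfy~$\varphi$. Put $z_{e_C}=1$ and
\begin{align*}
 z_{g_i}&=(1+s_{t_i})\Bigl(1+\sum_{j<i}s_{g_j}(1+s_{t_j})\Bigr),&
 z_{t_i}&=1+s_{g_{i+1}}\alpha_i,\\
 z_{u_a}&=1+s_{v_a}s_{g_{i+1}},&
 z_{v_a}&=s_{u_a}(1+s_{g_{i+1}}),
\end{align*}
where in the second line $i$ is the clause containing~$a$. All degrees are at most
three. If both $u_a$ and $v_a$ are present, they have the same value. If only
$u_a$ is present it is true, and if only $v_a$ is present it is false. So whenever
$W_a$ has a present literal, it has a true present literal.

Consider a clause of $F$ with at least two present literals. We must find a true
present one. We may assume that $e_C$ is absent, as are all literals of the sets
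$W_a$ and $W_b$ displayed in (F3) or (F4) for this clause.

In (F2), $t_i$ is present, so $g_i$ is false. In (F4), $g_{i+1}$ is present and
$u_a$ is absent, so $\alpha_i=1$ and $t_i$ is false. In the first clause of (F3)
we have $\alpha_i=1$; thus $t_i$ is false if $g_{i+1}$ is present, and $u_a$ is
true otherwise. In the second clause of (F3), $u_a$ and $v_a$ have the same value.
In the third, $v_a$ is false.

For (F1), call $g_i$ an \emph{end} if $g_i$ is present and $t_i$ is absent. In the
order of their indices the ends are alternately true and false, beginning with
true. All other present $g_i$ are false. Of two or more present $g_i$, at least one
is therefore false, which settles the negative clause. The positive clause is
satisfied if there is an end. It is also satisfied if some $t_i$ is present while
$g_{i+1}$ is absent. In the remaining case presence propagates around the cycle,
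so all $g_i$ and $t_i$ are present. Then $t_i$ is true for an $i$ with
$\alpha_i=0$.
\end{proof}

A safe test for degree three would accept $F$ iff $\varphi$ is unsatisfiable.
This proves part~(c) of the theorem.

\section{Testing for Superclasses of Renamable \PVD}\label{sec:pvd}

In this section clauses are first-order and without equality, and a renaming acts
on predicate symbols.

\begin{definition}[\cite{FLTZ,BFS}]
A clause set is in \PVD\ if, in each of its clauses, every occurrence of a
variable in a positive literal is matched by an occurrence of the same variable,
of at least the same term depth, in a negative literal.
\end{definition}

Satisfiability is decidable for the sets renamable to \PVD~\cite{FLTZ}, and
renamability to \PVD\ is NP-complete~\cite{BFS}. One might hope to avoid the
second fact by passing to a larger class, as we did above. A refinement of the
reduction in~\cite{BFS} shows that this fails for every decision procedure.

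\begin{proposition}
The following are equivalent.
\begin{enumerate}
\item[(i)] Some class of clause sets is recognizable in polynomial time, has a
decidable satisfiability problem, and contains all sets renamable to \PVD.
\item[(ii)] $\mathrm{P}=\mathrm{NP}$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $\mathrm{P}=\mathrm{NP}$, the sets renamable to \PVD\ form such a class.

For the converse, let $T$ be any first-order clause set and $\varphi$ a
propositional CNF. Treat the variables of $\varphi$ as new unary predicate symbols,
and let $G$ be one more new unary symbol. For a clause $K$ of $\varphi$, let $K(x)$
be the result of giving each atom the argument~$x$. The set $T_\varphi$ consists of
the clauses
\[
 K(x)\cup\{G(x)\}\quad\text{and}\quad
 C\cup\{\neg G(t):t\text{ is an argument of an atom of }C\}
\]
for $K\in\varphi$ and $C\in T$.

Clauses of the second kind satisfy the \PVD\ condition. If $\varphi$ has a model,
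renaming the symbols true in it gives every $K(x)$ a negative literal, so
$T_\varphi$ is renamable to \PVD. If $\varphi$ is unsatisfiable, the clauses of the
first kind are together equivalent to $\forall x\,G(x)$. In that case $T_\varphi$ is
satisfiable iff $T$ is.

Now let $\mathcal K$ be a class as in (i), and assume $\mathrm{P}\ne\mathrm{NP}$.
For each $T$, the set $\{\varphi:T_\varphi\in\mathcal K\}$ is in $\mathrm{P}$ and
contains all satisfiable CNFs. It must therefore contain an unsatisfiable one.
Given $T$, we can find such a $\varphi$ by exhaustive search and apply the decision
procedure for $\mathcal K$ to~$T_\varphi$. This decides the satisfiability of
arbitrary first-order clause sets, which is impossible.
\end{proof}

\section{Extracting Renamings and Models}\label{sec:extract}

Suppose that $\test D$ accepts a propositional set~$F$. The test supplies neither
a tree nor polynomials for an adaptive renaming. However, the proof of
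proposition~\ref{prop:sound} establishes the hypothesis of lemma~\ref{lem:fail},
and the proof of that lemma is an algorithm. Given $S$, pick a variable of $S$,
propagate one of its literals that does not fail, and continue with the variables
left unassigned. This computes a model of $F_S$, and hence a suitable renaming
$\rho(S)$, in polynomial time.

By the proof of lemma~\ref{lem:urc}, we thus obtain for every set $U$ of units
either a unit refutation or a model of $F\cup U$. The same holds for every subset
$F'$ of $F$, because $F'_S\subseteq F_S$. One successful run of the test therefore
covers all later queries and all later deletions of clauses.

\end{document}
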